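# A CONVERSE TO THE RATE OF CONVERGENCE THEOREM FOR VISCOSITY ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [5], Colao estimated the error of viscosity iterations in $q$-uniformly smooth Banach spaces, for quasi-nonexpansive maps which satisfy a variational inequality on their whole range. We keep this range condition and determine, up to renorming, how far the assumption on the space can be weakened. If the space is not superreflexive, then no deterministic or randomized method based on evaluations of the map has any rate of convergence, even for nonexpansive maps and with constants depending on the map. If the space has no equivalent $q$-uniformly smooth norm, $1<q\le 2$, then a single nonexpansive map rules out the rate $O(n^{-(1-1/q)})$ for all schemes which start at the anchor and proceed by convex combinations. Finally, convergence of the viscosity iteration for all quasi-nonexpansive maps with the range condition can be achieved by renorming exactly when the space has an equivalent uniformly Gâteaux differentiable norm.

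**Key Words and Phrases:** Nonexpansive mapping, viscosity iteration, rate of convergence, lower bound, superreflexive space, uniformly smooth renorming.

**2020 Mathematics Subject Classification:** 47J26, 47H09, 46B03, 46B20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $T:C\to C$ be a map, and let $f:C\to C$ be a contraction with constant $\kappa\in[0,1)$. The viscosity iteration of Moudafi [12] and Xu [18] is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n. \tag{1.1}$$
When $f$ is a constant $u$, called the anchor, it is the iteration of Halpern [9].

For nonexpansive $T$ and suitable weights, the residual $\|x_n-Tx_n\|$ is $O(1/n)$ in every normed space, provided that a fixed point exists [15]; see [6] and [3] for optimal bounds. Estimates of the distance from the limit need further assumptions, such as the error bounds used in [2] in Euclidean spaces. Colao [5] assumed instead that there is $\tilde p\in Fix(T)$ with
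$$\langle f(\tilde p)-\tilde p,\,j\rangle\le 0\qquad\text{for all } y\in T(C),\ j\in J(y-\tilde p), \tag{R}$$
where $J$ is the normalized duality map. We call (R) the *range condition*. His result reads as follows.

**Theorem 1.1.** [5, Theorem 3.1] *Let $X$ be $q$-uniformly smooth, $1<q\le2$, let $T$ be quasi-nonexpansive and assume (R). If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then (1.1) converges strongly to $\tilde p$. If $\alpha_n=1/n$, then*
$$\|x_n-\tilde p\|=\begin{cases}O(n^{-(1-1/q)})&\text{if }\kappa<1/q,\\ O((\log n)^{1/q}\,n^{-(1-1/q)})&\text{if }\kappa=1/q,\\ O(n^{-(1-\kappa)})&\text{if }\kappa>1/q.\end{cases} \tag{1.2}$$

By Pisier's theorem [14], this applies to every superreflexive space after a renorming. Since the residual bound needs no geometry, one may hope that (R) gives some rate in other spaces too, perhaps by another algorithm.

Our purpose is to show that it does not. Outside superreflexive spaces, no method based on evaluations of $T$ has any rate under (R), even for nonexpansive $T$ (Theorem 3.1). The estimates (1.2) force an equivalent $q$-uniformly smooth norm, with no loss in the exponent (Theorem 3.2). In both results the constants in $O(\cdot)$ may depend arbitrarily on the data, so we have to build a single map which is slow at infinitely many scales. The convergence statement of Theorem 1.1, on the other hand, extends to uniformly Gâteaux differentiable norms and, up to renorming, no further (Theorem 3.3). The reference to renormings cannot be dropped (Example 3.5).

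The closest lower bound known to us is due to Chen, Li and Yannakakis [4]: boundedly many evaluations cannot locate a fixed point of a nonexpansive map of the square with the maximum norm. The planar maps in Theorem 3.1 share their idea of hiding a slow drift in a thin strip, and the adversary argument follows the tradition of [13]. Here the construction must respect (R) and work for every norm on a non-superreflexive space, including smooth ones. A relation between optimal rates and smooth renormings, up to logarithmic factors, is known for the different problem of online learning [17].

## 2. Preliminaries

### 2.1. Smooth renormings.

We write $\varphi(x)=\langle x,\varphi\rangle$ and $J(x)=\{\varphi\in X^*:\varphi(x)=\|x\|^2=\|\varphi\|^2\}$. Balls $B(x,r)$ are closed, and $q'=q/(q-1)$.

A norm is $q$-uniformly smooth if its modulus of smoothness is $O(t^q)$. It is uniformly Gâteaux differentiable (UG) if, for each $v$, the limit $\lim_{t\to0}(\|y+tv\|-\|y\|)/t$ exists uniformly for $\|y\|=1$. We use the following standard facts; see [7, Chapters II and IV] and [8], [11], [14].

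**Proposition 2.1.**

1. *A norm is UG if and only if $\varphi_n-\psi_n\to0$ weak\* whenever $\varphi_n,\psi_n\in B_{X^*}$ and $\|\varphi_n+\psi_n\|\to2$.*
2. *A norm is uniformly smooth if and only if its dual is uniformly convex. It is $q$-uniformly smooth if and only if its dual has modulus of convexity of power type $q'$.*
3. *A space with an equivalent uniformly smooth norm is superreflexive. A superreflexive space has an equivalent $q$-uniformly smooth norm for some $q\in(1,2]$.*

A *chord* is a pair $(m,d)$ in $X^*$ with $\|m\pm d\|\le1$, that is,
$$|m(x)|+|d(x)|\le\|x\|\qquad(x\in X). \tag{2.1}$$
The next lemma finds chords close to the unit sphere with prescribed values on a finite-dimensional subspace. It rests on the known principle that a uniformly convex body yields a uniformly convex norm (cf. [1]).

**Lemma 2.2.** *Let $E\subset X$ be a finite-dimensional subspace and let $h\in X^*$, $\|h\|<1$. Consider only chords with $m|_E=h|_E$ and $d|_E=0$.*

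1. *If $X$ has no equivalent UG norm, there are $z\in X$ and such chords with $d(z)\ge1$ and $\|m\|$ arbitrarily close to $1$.*
2. *If $X$ is not superreflexive, there are $\beta\in(0,1]$ and such chords with $\|d\|=\beta$ and $\|m\|$ arbitrarily close to $1$.*
3. *If $1<q\le 2$ and $X$ has no equivalent $q$-uniformly smooth norm, then for each $c>0$ there is such a chord with $\|m\|>1-c\|d\|^{q'}$.*

*Proof.* Let $W=B_{X^*}\cap(h+E^\perp)$. The set $W-W$ is convex, symmetric and weak\* compact, and it is a neighbourhood of $0$ in $E^\perp=(X/E)^*$. It is therefore the unit ball of a norm $|\cdot|$ dual to an equivalent norm on $X/E$.

Let $a=\varphi_1-\varphi_2$ and $b=\psi_1-\psi_2$ with $\varphi_i,\psi_i\in W$. Put
$$m_i=\tfrac12(\varphi_i+\psi_i),\qquad d_i=\tfrac12(\varphi_i-\psi_i),\qquad D=\max_i(1-\|m_i\|).$$
The pairs $(m_i,d_i)$ are chords of the prescribed kind. The functional $w=\frac D2(m_1-m_2)\in E^\perp$ has norm at most $D$, so $m_1+w\in W$ or $m_2-w\in W$. Hence
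$$\Big|\frac{a+b}2\Big|\le\frac1{1+D/2}\le1-\frac D3,\qquad a-b=2(d_1-d_2).$$

Note that $d$ may always be shortened in a chord. Thus, if the conclusion of (1), (2) or (3) fails, Proposition 2.1 shows that the new norm on $X/E$ is UG, uniformly smooth or $q$-uniformly smooth, respectively. Then $X\cong(X/E)\oplus\ell_2^{\dim E}$ has an equivalent norm of the same kind. ∎

### 2.2. Nonexpansive maps and the range condition.

A map is nonexpansive if it is $1$-Lipschitz. It is quasi-nonexpansive if $Fix(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$, $p\in Fix(T)$. Adding the inequalities (R) for two fixed points shows that $\tilde p$ is unique.

We shall verify (R) by means of the cones
$$\Gamma(v)=\{y\in X:\ \|y+tv\|<\|y\|\text{ for some }t>0\}.$$

**Lemma 2.3.** *The set $\{(y,v):y\in\Gamma(v)\}$ is open. If $y\in\Gamma(v)$, then $\langle v,j\rangle<0$ for all $j\in J(y)$, and $\lambda y-\mu v\in\Gamma(v)$ for all $\lambda,\mu\ge0$ not both zero.*

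*Proof.* Openness is clear. The second assertion follows from $\|y\|^2+t\langle v,j\rangle\le\|y\|\,\|y+tv\|$. For the last one, note that $-v\in\Gamma(v)$ and that the convex function $t\mapsto\|y+tv\|$ is strictly decreasing on $(-\infty,0]$. ∎

**Lemma 2.4.** *Let $(m,d)$ be a chord with $\|m\|>1-\varepsilon$, where $0<\varepsilon<1$.*

1. *There is a unit vector $e$ with $m(e)>1-\varepsilon$ and $|d(e)|<\varepsilon$.*
2. *If $\varepsilon\le\|d\|/8$, there is $w$ with $\|w\|\le1$, $m(w)=0$ and $d(w)=\|d\|/6$.*
3. *If $m(v)=0$ and $d(v)>0$, there is a unit vector $e'\in\Gamma(v)$ with $m(e')>0$ and $(m+d)(e')\ge1-6\varepsilon$.*

*Proof.* Part (1) follows from (2.1).

For (2), take a unit vector $z$ with $d(z)\ge\frac34\|d\|$ and put $w_0=z-\frac{m(z)}{m(e)}e$. Then $m(w_0)=0$, $\|w_0\|\le3$ and $d(w_0)\ge\frac34\|d\|-2\varepsilon\ge\frac12\|d\|$. A multiple of $w_0$ has the required properties.

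For (3), choose $t>0$ with $\|e-tv\|=1+\varepsilon$. Then $e-tv\in\Gamma(v)$. Applying $m-d$ to this vector gives $t\,d(v)\le3\varepsilon$, so $(m+d)(e-tv)\ge1-5\varepsilon$. Take $e'=(e-tv)/(1+\varepsilon)$. ∎

A *method* consists of a probability space $\Omega$ and arbitrary rules $\Phi_n,\Psi_n$ with values in $X$. Its run on $T:X\to X$ produces the evaluation points and the outputs
$$x_n=\Phi_n(\omega,Tx_1,\dots,Tx_{n-1}),\qquad z_n=\Psi_n(\omega,Tx_1,\dots,Tx_n).$$
We only require that, for each nonexpansive $T$, these are Borel measurable functions of $\omega\in\Omega$. The method is deterministic if $\Omega$ is a singleton.

## 3. Main results

**Theorem 3.1.** *Let $X$ be a Banach space which is not superreflexive. Let a point $u\in X$, a method and a positive sequence $\phi_n\to0$ be given. Then there is a nonexpansive map $T:X\to X$ with relatively compact range such that (R) holds for $f\equiv u$ and some $\tilde p\in Fix(T)$, and*
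$$\limsup_{n\to\infty}\frac{\|z_n-\tilde p\|}{\phi_n}=\infty\qquad\text{almost surely.}$$

*Proof.* After a translation, $u=0$. Write $y\prec p$ if $y-p\in\Gamma(-p)$, and $K\prec p$ if this holds for all $y\in K$.

A *stage* is a pair $(T,B)$, where $T:X\to X$ is nonexpansive and $B=B(p_*,R)\subset B(0,1)$, with two properties:

- $T(X)$ lies in a compact set $K\prec p_*$;
- $T$ takes a constant value $c$ on $B$, and $\|c-p_*\|<R$.

For example, $\|p_*\|=1/3$, $R=2/3$ and $T\equiv2p_*$ give a stage.

**Claim.** *For every stage $(T,B)$ and every integer $k\ge1$ there are a stage $(T',B')$ and an integer $n\ge k$ such that:*

(a) *$B'\subset B$ has radius at most $1/k$, $T'=T$ outside $B$, $T'(B)\subset B$, and $T(X)\prec p$ for all $p\in B'$;*

(b) *for every nonexpansive map which equals $T'$ outside $B'$, the run on that map satisfies $\operatorname{dist}(z_n,B')\ge k\phi_n$ with probability at least $1-2^{-k}$.*

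We prove the Claim in Steps 1–5.

*Step 1. Constants.* Let $\tau=(R-\|c-p_*\|)/5$. By Lemma 2.3, the compact set $K_1=K\cup[c,(1+\tau)p_*]$ satisfies $K_1\prec p_*$, and there is $\delta\in(0,\tau)$ such that
$$y\prec p\quad\text{whenever}\quad\operatorname{dist}(y,K_1)\le2\delta,\ \ \|p-p_*\|\le2\delta. \tag{3.1}$$
Take $\beta$ from Lemma 2.2(2) for $E=\mathbb Rp_*$ and $h=0$. Put
$$\sigma=\delta\beta/6,\qquad r=\sigma/20,\qquad N=2^{k+1},$$
and fix $n\ge k$ with $k\phi_n\le r/(4N)$. Then set
$$M=nN,\qquad\eta_1=\frac{\sigma r}2,\qquad\eta_{i+1}=\frac{\sigma\eta_i}{10M},\qquad\eta=\eta_{n+1},\qquad\varepsilon=\frac\eta6 .$$

Only now do we choose a chord with $m(p_*)=d(p_*)=0$, $\|d\|=\beta$ and $\|m\|>1-\varepsilon$. Since $\varepsilon\le\beta/8$, Lemma 2.4(1),(2) provides vectors $e$ and $w$. Put $p_0=p_*-\delta w$ and $v=-p_0$. Then
$$\|v\|\le1,\qquad m(v)=0,\qquad d(v)=\sigma .$$

*Step 2. Inserting a planar map into $T$.* Write $\operatorname{med}$ for the median of three numbers. Put $\nu(x)=(10r-\|x-p_0\|)^+$ and
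$$\chi_\pm(x)=\operatorname{med}\{-\nu(x),\,(m\pm d)(x-p_0),\,\nu(x)\},\qquad\xi=\frac{\chi_++\chi_-}2,\qquad\zeta=\frac{\chi_+-\chi_-}2 .$$
The functions $\chi_\pm$ are $1$-Lipschitz and bounded by $5r$. Hence $(\xi,\zeta):X\to\ell_1^2$ is nonexpansive and $|\xi|+|\zeta|\le5r$. This map vanishes for $\|x-p_0\|\ge10r$, and it equals $(m(x-p_0),d(x-p_0))$ for $\|x-p_0\|\le5r$.

Let $\gamma:[0,\infty)\to X$ run at unit speed along the polygonal path with vertices $p_0+rv$, $p_0-\tau v$, $c$, and then stay at $c$. The length of the path is at most
$$r+2\tau+\delta+\|c-p_*\|\le R-\delta-10r. \tag{3.2}$$

For a nonexpansive map $G=(G_1,G_2):\ell_1^2\to\ell_1^2$ with $G(0,0)=(0,r)$, define
$$T_Gx=\begin{cases}p_0+G_1(\xi(x),\zeta(x))\,e+G_2(\xi(x),\zeta(x))\,v&\text{if }\|x-p_0\|\le10r,\\ \gamma(\|x-p_0\|-10r)&\text{if }x\in B,\ \|x-p_0\|\ge10r,\\ Tx&\text{if }\|x-p_*\|\ge R.\end{cases}$$
Each formula is nonexpansive. The formulas agree on the inner sphere because $G(0,0)=(0,r)$, and on the outer sphere by (3.2). Every segment splits into finitely many subsegments, each lying in one of the three regions. So $T_G$ is nonexpansive.

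Moreover $T_G(B)\subset B$. Indeed, the vertices of $\gamma$ lie in $B$, and the first formula takes values in $B(p_0,6r)$.

*Step 3. A strip which the method is unlikely to find.* Start with $b_1=r$ and $\psi_0\equiv r$. For $i=1,\dots,n$ we shall choose
$$b_{i+1}\in\Big\{b_i+\frac{l\eta_i}{4M}:\ l=1,\dots,M\Big\}$$
and put
$$\psi_i(t)=\psi_{i-1}(t)+\min\{b_{i+1}-b_i,\ (\eta_i-|t-\sigma b_i|)^+\}.$$

Let $I_i=[\sigma b_i-\eta_i,\sigma b_i+\eta_i]$, and note that $0\notin I_1$. The $M$ possible intervals $I_{i+1}$ are pairwise disjoint and lie within $\eta_i/2$ of $\sigma b_i$. By induction, $\psi_i$ is $1$-Lipschitz and
$$r\le\psi_i\le b_{i+1}\le2r,\qquad\psi_i=b_{i+1}\text{ on }I_{i+1},\qquad\psi_i=\psi_{i-1}\text{ off }I_i,\qquad\psi_i(0)=r .$$
Let $S_i=T_G$ for $G(s,t)=(s,\psi_i(t))$, and let $Z_i=\zeta^{-1}(I_i)$. Then $Z_{i+1}\subset Z_i$, and $S_i=S_{i-1}$ outside $Z_i$.

Let $\Omega_i$ be the event that $x_1,\dots,x_i\notin Z_{i+1}$ in the run on $S_i$, with $\Omega_0=\Omega$. Suppose that $b_1,\dots,b_i$ have been chosen. By disjointness, we can choose $b_{i+1}$ so that the point $x_i$ of the run on $S_{i-1}$ lies in $Z_{i+1}$ with probability at most $1/M$. On $\Omega_{i-1}$, the runs on $S_{i-1}$ and $S_i$ have the same points $x_1,\dots,x_i$. Thus $\mathbb P(\Omega_i)\ge\mathbb P(\Omega_{i-1})-1/M$, and so
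$$\mathbb P(\Omega_n)\ge1-1/N .$$

*Step 4. Placing the fixed point.* Put $b=b_{n+1}$. The $N$ points $p_0+ae+bv$ with $a\in\{r/N,2r/N,\dots,r\}$ are at least $r/N$ apart. Hence for one of them, say $c'=p_0+ae+bv$, the run on $S_n$ satisfies
$$\|z_n-c'\|\ge\frac r{2N}\quad\text{with probability at least }1-\frac1N. \tag{3.3}$$

Let $\theta(t)=(\eta-|t-\sigma b|)^+$ and
$$G(s,t)=\big(\operatorname{med}\{s-\theta(t),\,a,\,s+\theta(t)\},\ \psi_n(t)\big).$$
The function $\psi_n$ is constant on $I_{n+1}$, and $\theta$ vanishes off this interval. Therefore
$$|\theta(t)-\theta(t')|+|\psi_n(t)-\psi_n(t')|\le|t-t'|,$$
and $G$ is nonexpansive on $\ell_1^2$, with $G(0,0)=(0,r)$. Set $T'=T_G$. Then $T'=S_n$ outside $Z_{n+1}$.

If $\|x-c'\|\le\eta/2$, then $\|x-p_0\|\le5r$ and
$$|\xi(x)-a|+|\zeta(x)-\sigma b|\le\eta/2+2\varepsilon r\le\eta .$$
It follows that $x\in Z_{n+1}$ and $T'x=c'$. Define
$$p_*'=c'+\varepsilon v,\qquad B'=B(p_*',2\varepsilon)\subset B(c',\eta/2).$$
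Then $T'\equiv c'$ on $B'$, and $c'$ is an interior point of $B'$. Also $B'\subset Z_{n+1}\cap B(p_*,2\delta)$ and $\eta\le r/(2N)$. With (3.1) and Step 2, this proves (a).

A map as in (b) equals $S_n$ outside $Z_{n+1}$, so on $\Omega_n$ it produces the same output $z_n$ as $S_n$. By (3.3), with probability at least $1-2/N=1-2^{-k}$,
$$\operatorname{dist}(z_n,B')\ge\frac r{2N}-\frac\eta2\ge\frac r{4N}\ge k\phi_n .$$
This proves (b).

*Step 5. The range of $T'$.* To see that $(T',B')$ is a stage, note that $T'(X)$ lies in the compact set
$$K\ \cup\ [c,(1+\tau)p_0]\ \cup\ \{p_0+a'e+b'v:\ |a'|\le5r,\ -\tau\le b'\le b\}.$$
The points $y$ of the first two sets satisfy $y\prec p_*'$ by (3.1).

For $y$ in the third set, put $\lambda=b+\varepsilon-b'\ge\varepsilon$. Then
$$y-p_*'=(a'-a)e-\lambda v,\qquad-p_*'=(1-b-\varepsilon)v-ae .$$
With $t=\lambda/(1-b-\varepsilon)\le2\lambda$ we get
$$\|y-p_*'-tp_*'\|=|a'-a-ta|\le|a'-a|+2\lambda r .$$
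On the other hand, (2.1), $|a'-a|\le6r$ and $\sigma=20r$ give
$$\|y-p_*'\|\ge(1-2\varepsilon)|a'-a|+\lambda\sigma\ge|a'-a|+8\lambda r .$$
Thus $y\prec p_*'$, and the Claim is proved.

*Step 6. The limit.* Start from any stage $(T_0,B_0)$ and apply the Claim for $k=1,2,\dots$. We obtain stages $(T_k,B_k)$ and integers $n_k\ge k$. For $l\ge k$ we have $T_l=T_k$ outside $B_k$ and $T_l(B_k)\subset B_k$. So $T_k$ converges uniformly to a nonexpansive map $T$ with relatively compact range, and
$$T=T_k\text{ outside }B_k,\qquad T(B_k)\subset B_k .$$

The unique common point $\tilde p$ of the balls $B_k$ is therefore fixed by $T$. If $x\ne\tilde p$, then $Tx\in T_k(X)$ for some $k$, and $Tx\prec\tilde p$ because $\tilde p\in B_{k+1}$. By Lemma 2.3, (R) holds. Finally, (b) and the Borel–Cantelli lemma show that almost surely $\|z_{n_k}-\tilde p\|\ge k\phi_{n_k}$ for all large $k$. ∎

We now turn to the exponent. The next result covers the Halpern, Mann and Ishikawa schemes started at $u$, with intermediate points counted as terms. The weights may be chosen with full knowledge of $T$.

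**Theorem 3.2.** *Let $1<q\le2$ and suppose that $X$ has no equivalent $q$-uniformly smooth norm. Then there are $u\in X$ and a nonexpansive map $T:X\to X$ with compact range such that (R) holds for $f\equiv u$ and $\tilde p=0$, and every sequence with*
$$x_n\in\operatorname{conv}\{u,Tx_1,\dots,Tx_{n-1}\}\qquad(n\ge1)$$
*satisfies*
$$\limsup_{n\to\infty}\ n^{1-1/q}\min_{i\le n}\|x_i\|=\infty .$$

*Proof. Step 1. An inductive construction.* Fix a unit vector $u_0$ and put $U_0=B(u_0,1/16)$, $h_0=0$ and $\rho_0=\varepsilon_0=1$. For $k\ge1$ we construct a ball $U_k\subset U_{k-1}$ with centre $u_k$, a unit vector $e_k$, functionals $g_k,h_k$, and numbers $\rho_k,\varepsilon_k\in(0,1/32]$. Writing
$$a_k=2\rho_k(e_k-4u_k),\qquad b_k=2\rho_ke_k,$$
we denote by $P_k$ the polygonal path with vertices $a_k,\,b_k,\,\varepsilon_kb_k,\,\varepsilon_ka_k$. We require:

(i) $\rho_k\le\varepsilon_{k-1}\rho_{k-1}$ and $\rho_k\varepsilon_k^{-1/q'}\ge k$;

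(ii) $\|g_k\|\le1$, $g_k(e_k)\ge1-6\varepsilon_k$, $g_k(u_k)=2\rho_k$, and $g_k\ge\rho_k$ on $P_1\cup\dots\cup P_{k-1}$;

(iii) $\|h_k\|<1$, $h_k(u_k)=0$, and $h_k>0$ on $P_1\cup\dots\cup P_k$;

(iv) $U_k$ has radius in $(0,1/k]$, and each $u\in U_k$ satisfies $P_k\subset\Gamma(u)$ and $g_k(u)\ge\rho_k$.

Suppose that this has been done up to $k-1$. Choose $\theta>0$ smaller than $1/32$, than $\varepsilon_{k-1}\rho_{k-1}$, than the radius of $U_{k-1}$, and than all values of $h_{k-1}$ on $P_1\cup\dots\cup P_{k-1}$. Then choose $c\in(0,1/32]$ with $\theta c^{-1/q'}\ge12k$.

Apply Lemma 2.2(3) with $h=h_{k-1}$ and with $E$ spanned by $u_{k-1}$ and $P_1,\dots,P_{k-1}$. We get a chord with
$$\|m\|>1-\varepsilon_k,\qquad\text{where }0<\varepsilon_k:=c\|d\|^{q'}\le\|d\|/32 .$$
With $w$ from Lemma 2.4(2), put
$$u_k=u_{k-1}+\theta w,\qquad\rho_k=\theta\|d\|/12,\qquad g_k=m+d,\qquad h_k=m/2 .$$
Then $m(u_k)=0$ and $d(u_k)=2\rho_k$. Let $e_k\in\Gamma(u_k)$ be given by Lemma 2.4(3).

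Properties (i)–(iii) follow, since $g_k=m=h_{k-1}$ on $E$ and $m(e_k)>0$. By Lemma 2.3, $P_k$ is a compact subset of $\Gamma(u_k)$, and (iv) holds for every sufficiently small ball $U_k$ centred at $u_k$.

*Step 2. The map.* Let $u$ be the common point of the balls $U_k$. Join each $P_k$ to $P_{k+1}$ by the segment $[\varepsilon_ka_k,a_{k+1}]$.

This segment consists of positive multiples of points $y\in[e_k-4u_k,\,e_{k+1}-4u_{k+1}]$. Such a point satisfies $\|y+4u\|\le3/2$. As $\|4u\|\ge15/4$, we have $\|y\|\ge9/4$, so $y\in\Gamma(u)$. By (iv), the whole infinite path lies in $\Gamma(u)$.

The path tends to $0$. Its length from $\varepsilon_kb_k$ to $a_{k+1}$ is at most $30\varepsilon_k\rho_k$, and its length from $a_k$ to $a_{k+1}$ is at most $12\rho_k$. By (i), its remaining length $L_k$ from $\varepsilon_kb_k$ onwards satisfies
$$L_k\le50\varepsilon_k\rho_k .$$

Let $\gamma:[0,\infty)\to X$ start at $0$, run through the path backwards at unit speed, and then stay at $a_1$. Define
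$$Tx=\gamma(\|x\|).$$
This map is nonexpansive and fixes $0$. Its range is a compact subset of $\Gamma(u)\cup\{0\}$, so (R) holds.

*Step 3. The lower bound.* We claim that
$$g_k(\gamma(t))\ge\min\{t,\rho_k\}-100\varepsilon_k\rho_k\qquad(t\ge0). \tag{3.4}$$
There are three cases.

- If $t\le L_k$, then $g_k(\gamma(t))\ge-t\ge t-2L_k$.
- While $\gamma$ runs through $[\varepsilon_kb_k,b_k]$, we have $\gamma(t)=se_k$ with $t-L_k\le s\le2\rho_k$. Thus $g_k(\gamma(t))\ge t-L_k-12\varepsilon_k\rho_k$.
- For all later $t$ we have $g_k(\gamma(t))\ge\rho_k$. This follows from (ii), because $g_k(b_k)\ge g_k(a_k)\ge2\rho_k(1-6\varepsilon_k-8\rho_k)\ge\rho_k$.

By (3.4), $g_k(Tx)\ge\min\{g_k(x),\rho_k\}-100\varepsilon_k\rho_k$ for all $x$. Since $g_k(u)\ge\rho_k$, induction on $i$ gives
$$\|x_i\|\ge g_k(x_i)\ge\rho_k\big(1-100(i-1)\varepsilon_k\big).$$
Let $n_k=\lceil1/(200\varepsilon_k)\rceil$. By (i), $n_k\to\infty$ and
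$$n_k^{1/q'}\min_{i\le n_k}\|x_i\|\ge\tfrac12(200\varepsilon_k)^{-1/q'}\rho_k\ge k/30 .$$
Since $1/q'=1-1/q$, the proof is complete. ∎

We next consider convergence without a rate. UG norms are a classical assumption for Halpern's iteration with nonexpansive maps [16]. Under (R), they suffice for quasi-nonexpansive maps, without reflexivity.

**Theorem 3.3.** *Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

1. *If the norm of $X$ is UG, $T$ is quasi-nonexpansive and (R) holds, then (1.1) converges strongly to $\tilde p$.*
2. *If $X$ has no equivalent UG norm, there are $u\in X$ and a quasi-nonexpansive map $T:X\to X$ with $Fix(T)=\{0\}$ such that (R) holds for $f\equiv u$, but the iteration (1.1) started at $u$ satisfies $\inf_n\|x_n\|>0$. If $X$ is smooth, $T$ can be taken continuous.*

*Proof.* (1) Put $v=f(\tilde p)-\tilde p$, $r_n=\|x_n-\tilde p\|$, $y_n=(1-\alpha_n)(Tx_n-\tilde p)$ and $\beta_n=1-(1-\kappa)\alpha_n$. Then
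$$r_{n+1}\le\|y_n+\alpha_nv\|+\kappa\alpha_nr_n,\qquad\|y_n\|\le(1-\alpha_n)r_n. \tag{3.5}$$
In particular $r_{n+1}\le\beta_nr_n+\alpha_n\|v\|$, so $\{r_n\}$ is bounded.

Fix $\varepsilon>0$ and let $n$ be large. If $\|y_n\|<\varepsilon$, then $r_{n+1}\le2\varepsilon$. Otherwise, (R) and the UG property give $\|y_n+\alpha_nv\|\le\|y_n\|+(1-\kappa)\varepsilon\alpha_n$. In both cases
$$(r_{n+1}-2\varepsilon)^+\le\beta_n(r_n-2\varepsilon)^+ .$$
Since $\sum\alpha_n=\infty$, we obtain $\limsup r_n\le2\varepsilon$.

(2) Choose $x_0\in X$ and $h\in X^*$ with $h(x_0)=1$ and $\|h\|<1$. Lemma 2.2(1), with $E=\mathbb Rx_0$, gives $z$ and chords $(m_k,d_k)$ with $\|m_k\|\to1$ and $d_k(z)\ge1$. We may assume that $m_k(z)$ converges to some $\lambda$.

For $u=z-\lambda x_0$ we have $d_k(u)\ge1$ and $t_k:=m_k(u)/d_k(u)\to0$. For large $k$, the pair $(m_k-t_kd_k,\,d_k/2)$ is a chord whose first member vanishes at $u$. Lemma 2.4(3) yields unit vectors $e_k\in\Gamma(u)$ and functionals $g_k\in B_{X^*}$ with
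$$g_k(e_k)\to1,\qquad g_k(u)\ge1/2 .$$

Let $x_1=u$. Given $x_n$ with $\|x_n\|>1/4$, choose an index $k_n$ larger than the previous ones and a positive $s_n<\|x_n\|$ with $s_ng_{k_n}(e_{k_n})>1/4$. Put
$$x_{n+1}=\alpha_nu+(1-\alpha_n)s_ne_{k_n}.$$
Applying $g_{k_n}$ gives $\|x_{n+1}\|>1/4$. Since $s_n$ can vary in an interval, we can make all the $x_n$ distinct.

Define $Tx_n=s_ne_{k_n}$, and $T=0$ elsewhere. Then $\|Tx\|<\|x\|$ for $x\ne0$ and $T(X)\subset\Gamma(u)\cup\{0\}$, as required.

Suppose now that $X$ is smooth. If a subsequence of $\{e_k\}$ converged to $e$, then the corresponding weak\* cluster points of $g_k$ and of $J(e_k)$ would both equal $J(e)$. This is impossible, because their values at $u$ are $\ge1/2$ and $\le0$, respectively. As $1/4<s_n\le\|u\|$ and $\alpha_n\to0$, the sequence $\{x_n\}$ has no cluster point either.

Hence there are pairwise disjoint balls $B(x_n,\delta_n)$ with $\delta_n\to0$ and $0<\delta_n<\|x_n\|-s_n$, and they form a locally finite family. On these balls, redefine $Tx=(1-\|x-x_n\|/\delta_n)s_ne_{k_n}$. The new map is continuous and retains the properties above. ∎

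**Corollary 3.4.** *Let $X$ be a real Banach space and $1<q\le2$.*

1. *$X$ can be renormed so that the convergence statement of Theorem 1.1 holds if and only if it has an equivalent UG norm.*
2. *$X$ can be renormed so that, for some method and some positive $\phi_n\to0$, one has $\|z_n-\tilde p\|=O(\phi_n)$ almost surely for every nonexpansive $T:X\to X$ satisfying (R) with $f\equiv0$, if and only if it is superreflexive.*
3. *$X$ can be renormed so that (1.2) holds for all $C,T,f$ as in Theorem 1.1 if and only if it has an equivalent $q$-uniformly smooth norm.*

*Proof.* Sufficiency follows from Theorem 3.3(1), Theorem 1.1 and Proposition 2.1(3). For necessity, apply Theorems 3.3(2), 3.1 and 3.2, respectively, to the renormed space. ∎

None of these conclusions can be drawn for the given norm.

**Example 3.5.** *There is a smooth space $X$, isomorphic to $\ell_2$, whose norm is not UG but in which all conclusions of Theorem 1.1 hold with $q=2$.*

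Let $|\cdot|$ be the norm of $\ell_2$, let $(\mathbf e_k)$ be its unit vector basis, and let $A$ be the operator $A\mathbf e_k=\mathbf e_k/k$. For $(t,a)\in\mathbb R\times\ell_2$ put
$$Q=t^2+|a|^2,\qquad\ell=|t|+|a|,\qquad L=\tfrac9{16}\ell^2 .$$
Give $X=\mathbb R\times\ell_2$ the norm whose dual is
$$\|(t,a)\|^2=\max\{Q,L\}+|Aa|^2 .$$
For $0.6\le t\le0.7$, the functionals $(t,(\frac43-t)\mathbf e_k)$ have $Q<L=1$, so their norms tend to $1$. By Proposition 2.1(1), the norm of $X$ is not UG.

Fix $v=(s,h)\in X$. We claim that there is $C_v$ such that, for $g,g'\in B_{X^*}$ with $g(v)=0$,
$$m(v)^2\le C_v\Delta,\qquad\text{where }m=\tfrac12(g+g'),\quad\Delta=1-\|m\|^2. \tag{3.6}$$
It suffices to treat small $\Delta$; all constants below may depend on $v$. Write $g=(t,a)$, $g'=(t',a')$ and $m=(\bar t,\bar a)$. If $Q(m)\ge L(m)$, the parallelogram law gives $Q(g-m)\le\Delta$, and (3.6) follows.

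Suppose that $Q(m)<L(m)$. Then
$$\Delta\ge\tfrac12(Q(g)-L(g))^++|A(a-\bar a)|^2+\tfrac9{16}\Big(\frac{\ell(g)-\ell(g')}2\Big)^2+\tfrac9{16}\Big[\Big(\frac{\ell(g)+\ell(g')}2\Big)^2-\ell(m)^2\Big].$$
All four terms are nonnegative, and $\ell(m)$ is bounded away from $0$. Therefore
$$\ell(g)-\ell(m)=O(\sqrt\Delta),\qquad|a|+|a'|-2|\bar a|=O(\Delta),\qquad|t|+|t'|-2|\bar t|=O(\Delta).$$
Since $Q(m)<L(m)$ and $Q(g)\le L(g)+2\Delta$, the numbers $|t|,|a|,|\bar t|,|\bar a|$ are bounded away from $0$. It follows that $t$ and $\bar t$ have the same sign. Moreover
$$\Big|a-\frac{|a|}{|\bar a|}\bar a\Big|^2\le2|a|\,(|a|+|a'|-2|\bar a|),$$
so $\bar a=\lambda a+O(\sqrt\Delta)$ with $\lambda=|\bar a|/|a|$.

If $s=0$, then $\langle h,a\rangle=0$, and (3.6) follows. If $s\ne0$, then $|\langle h,a\rangle|=|st|$ is bounded away from $0$. So is $|Aa|$, because a bounded sequence with $Aa_i\to0$ is weakly null. Now $A(\bar a-a)=O(\sqrt\Delta)$ gives $\lambda-1=O(\sqrt\Delta)$. Hence $\bar a-a$, and then $\bar t-t$, are $O(\sqrt\Delta)$. This proves (3.6).

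When $\Delta=0$, (3.6) gives $\ker g\subset\ker g'$, and so $g=g'$. Thus $X^*$ is strictly convex and $X$ is smooth.

Let $y\ne0$ have a norming functional $g$ with $g(v)=0$, let $\alpha\ge0$, and let $g'$ be a norming functional of $y+\alpha v$. By (3.6) and $2\|m\|\le2-\Delta$,
$$\|y+\alpha v\|=2m(y)+2\alpha m(v)-\|y\|\le(1-\Delta)\|y\|+2\alpha\sqrt{C_v\Delta}\le\|y\|+\frac{C_v\alpha^2}{\|y\|}.$$
Since also $\big|\|y+\alpha v\|-\|y\|\big|\le\alpha\|v\|$, we get
$$\|y+\alpha v\|^2\le\|y\|^2+(2C_v+\|v\|^2)\alpha^2. \tag{3.7}$$
This inequality is trivial for $y=0$, and it extends to every $y$ with $\langle v,J(y)\rangle\le0$. Indeed, $\alpha\mapsto\|y+\alpha v\|$ then has a minimum at some $\alpha_0\ge0$. It is nonincreasing on $[0,\alpha_0]$, and (3.7) applies at $y+\alpha_0v$.

Inserting (3.7) into (3.5) and using the boundedness of $\{r_n\}$, we obtain
$$r_{n+1}^2\le\big(1-2(1-\kappa)\alpha_n\big)r_n^2+O(\alpha_n^2).$$
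This is the recursion [5, (3.6) and (3.8)] with $q=2$, from which convergence and the three estimates (1.2) are derived there. ∎

**Remark 3.6.** Every separable Banach space has an equivalent UG norm [7]. With such a norm on $c_0$, on $\ell_1$, or on the reflexive space $(\sum\ell_1^n)_{\ell_2}$, the viscosity iteration converges under (R), as in Theorem 3.3(1), and yet no method has a rate. There are also reflexive spaces with no equivalent UG norm [10], so the convergence statement of Theorem 1.1 does not extend to all reflexive spaces, even after renorming.

**Remark 3.7.** The lower bounds in Theorems 3.1 and 3.2 hold along subsequences. We do not know whether the exponent in Theorem 3.2 is also a barrier for arbitrary methods, or whether the map in Theorem 3.3(2) can be taken nonexpansive.
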